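# One-Step Superlinear Convergence of Self-Scaling Variable Metric Algorithms Without Line Search on Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oren proved that, on a positive definite quadratic function, the self-scaling variable metric algorithms with unit step size either terminate or converge two-step superlinearly, for all parameters $\varphi_k,\theta_k\in[0,1]$. In the same setting, we study when two steps can be replaced by one. With at most three variables, every nonterminating run converges Q-superlinearly. With any number of variables, the same holds for each initial point, initial matrix and sequence $\{\theta_k\}$, and for almost every sequence $\{\varphi_k\}$. It suffices to draw $\varphi_k$ at random on the iterations that meet a simple test. The exceptional sequences cannot be removed: in every dimension $n\ge4$ we construct a run, with constant $\theta_k$ and varying $\varphi_k$, in which the objective function increases once in every cycle of six iterations.

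*Key words and phrases.* Unconstrained minimization, quasi-Newton methods, self-scaling, unit step size, Q-superlinear convergence.

## 1. Introduction

Let $f$ be a quadratic function of $n$ variables with positive definite Hessian $H$, gradient $g$ and minimum point $x^0$. We consider iterations

$$x_{k+1}=x_k-D_kg_k, \tag{1}$$

where $D_k$ is updated by the self-scaling variable metric (SSVM) formulae of Oren and Luenberger [9], [10]. These formulae have two parameters $\varphi_k,\theta_k\in[0,1]$, which may change at every iteration. Oren [9, Theorem 1] showed that either $x^0$ is reached after finitely many steps or

$$\|x_{k+2}-x^0\|/\|x_k-x^0\|\to0 . \tag{2}$$

This does not imply that $f(x_k)$ is eventually decreasing. Our subject is the stronger property of Q-superlinear convergence,

$$\|x_{k+1}-x^0\|/\|x_k-x^0\|\to0 . \tag{3}$$

For the unscaled DFP and BFGS formulae with unit steps, (3) goes back to Broyden, Dennis and Moré [2]. Explicit rates were given by Rodomanov and Nesterov [11] and by Jin and Mokhtari [5]. These results do not cover methods that rescale $D_k$ at every iteration.

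The closest later work on such methods is that of Nocedal and Yuan [8], who studied the self-scaling BFGS method with line search. They showed that its directions approach the Newton direction. They also gave an example in which the step sizes needed for superlinear convergence tend alternately to $2$ and $1/2$. Other authors have limited the scaling: Contreras and Tapia [3] apply it selectively, and Al-Baali [1] obtains superlinear convergence for a restricted class of scaling factors. To our knowledge, (3) has been neither proved nor disproved for Oren's unit-step algorithms.

We prove the following for quadratic $f$.

(a) If $n\le3$, or more generally if $D_0H$ has at most three distinct eigenvalues, every run terminates or satisfies (3), whatever the parameters (Theorem 1).

(b) For all $n$, $x_0$, $D_0$ and $\{\theta_k\}$, the same holds for almost every sequence $\{\varphi_k\}$. Randomness is needed only on iterations where the unit step is nearly an exact line search (Theorem 2).

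(c) For each $n\ge4$ and each constant $\theta$, there are $x_0$, $D_0$ and $\{\varphi_k\}$ for which the run does not terminate and (3) fails (Theorem 3).

Thus (2) can be replaced by (3) in Oren's theorem, with no other change, exactly when $n\le3$. Dimension four also appears in the work of Dai and Fletcher [4] and of Li, Jiang and Hong [6] on the Barzilai–Borwein method. There, however, superlinear convergence fails on an open set of problems [6].

## 2. The Updating Formula and the Algorithms

Primes denote transposition. With $p=x_{k+1}-x_k$, $q=g_{k+1}-g_k$ and $D=D_k$, the SSVM formula is

$$D_{k+1}=\gamma_k\left[D-\frac{Dqq'D}{q'Dq}+\theta_k\,q'Dq\left(\frac p{p'q}-\frac{Dq}{q'Dq}\right)\left(\frac p{p'q}-\frac{Dq}{q'Dq}\right)'\,\right]+\frac{pp'}{p'q}, \tag{4}$$

where $\gamma_k=\gamma_k(\varphi_k)$ and

$$\gamma_k(\varphi)=\varphi\,\frac{g_k'p}{g_k'Dq}+(1-\varphi)\frac{p'q}{q'Dq}. \tag{5}$$

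*Algorithm* 1 (Oren [9]). Take any $x_0$ and any symmetric positive definite $D_0$. For $k=0,1,\dots$, do the following.

*Step* 1. Stop if $g_k=0$. Otherwise compute $x_{k+1}$ from (1).

*Step* 2. Select $\theta_k\in[0,1]$ and then $\varphi_k\in[0,1]$.

*Step* 3. Compute $D_{k+1}$ from (4) and (5).

Fix a tolerance $\sigma>0$, however small. We call iteration $k$ *critical* if

$$|\gamma_k(1)-1|<\sigma\,[\gamma_k(1)-\gamma_k(0)]. \tag{6}$$

The number $\gamma_k(1)$ is the step size that an exact line search would have returned. The test needs no further evaluations.

*Algorithm* 2. This is Algorithm 1 with one rule added to Step 2. On a critical iteration, $\varphi_k$ is random, and its conditional distribution, given all earlier choices including $\theta_k$, has a density bounded by a fixed constant $L$.

For example, one may use Oren's choice $\varphi_k=\theta_k=0$, except that $\varphi_k$ is drawn uniformly from $[0,1/L]$ when (6) holds. Every run of Algorithm 2 is a run of Algorithm 1.

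## 3. Basic Relations

As in [9], put $R_k=H^{1/2}D_kH^{1/2}$ and $z_k=H^{1/2}(x_{k+1}-x_k)$. While $z_k\ne0$, define

$$\begin{gathered}
e_k=z_k/\|z_k\|,\qquad \xi_k=R_k^{-1}e_k,\qquad \rho_k=\|z_{k+1}\|/\|z_k\|,\\
a_k=e_k'R_ke_k,\qquad b_k=e_k'\xi_k,\qquad d_k=b_k-1,\\
w_k=R_ke_k-a_ke_k,\qquad t_k=\|w_k\|.
\end{gathered} \tag{7}$$

Then $\gamma_k(0)=1/a_k$, $\gamma_k(1)=b_k$ and $H^{1/2}(x_k-x^0)=-\|z_k\|\xi_k$.

Let $C_k$ be the compression of $R_k$ to $e_k^\perp$, and let $S_k=C_k-(1-\theta_k)w_kw_k'/a_k$. When $t_k>0$, put $y_k=w_k/t_k$ and $\chi_k=y_k'S_k^{-1}y_k$. Note that $\chi_k$ does not depend on $\varphi_k$.

**Proposition 1.** *Relative to $e_k$ and $e_k^\perp$,*

$$R_{k+1}=1\oplus\gamma_kS_k=\gamma_k(R_k+E_k), \tag{8}$$

$$E_k=-e_kw_k'-w_ke_k'+(1/\gamma_k-a_k)e_ke_k'-(1-\theta_k)w_kw_k'/a_k . \tag{9}$$

*Let $\tau_k=\gamma_k(\theta_kb_k+(1-\theta_k)/a_k)$, $c_k=d_k/\rho_k$ and $s_k=\tau_kt_k/\rho_k$. Whenever the quantities involved are defined,*

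$$b_k-1/a_k=(b_k/a_k)\,w_k'C_k^{-1}w_k, \tag{10}$$

$$\rho_k\xi_{k+1}=\xi_k-e_k,\qquad \rho_ke_{k+1}=d_ke_k-\tau_kw_k, \tag{11}$$

$$e_{k+1}=c_ke_k-s_ky_k,\qquad c_k^2+s_k^2=1,\qquad d_{k+1}=s_k^2(\chi_k/\gamma_k-1), \tag{12}$$

$$e_{k-1}'\xi_{k+1}=0,\qquad e_{k-1}'w_k=(1-a_k)c_{k-1}, \tag{13}$$

$$(R_{k+1}/\gamma_k-I)e_{k-1}=c_{k-1}v_k,\qquad v_k:=\Big(\frac1{\gamma_k}-1\Big)e_k-\Big(\theta_k+\frac{1-\theta_k}{a_k}\Big)w_k . \tag{14}$$

*Proof.* We drop the index $k$. Since $q=Hp$, formula (4) becomes

$$R_{k+1}=\gamma(R-Ree'R/a+\theta ww'/a)+ee',$$

which gives (8) and (9). Block inversion gives $1/b=a-w'C^{-1}w$ and $\xi=b(e-C^{-1}w)$, and (10) follows.

The first identity in (11) restates (1). Multiplying it by $R_{k+1}$ gives

$$\rho e_{k+1}=de-\gamma b\,[1-(1-\theta)w'C^{-1}w/a]\,w,$$

and the coefficient of $w$ is $-\tau$ by (10). Now (12) follows from (8). Finally, $R_ke_{k-1}=e_{k-1}$. Together with (7) and (11) this gives (13), and (14) is obtained by applying $E_k$ to $e_{k-1}$. ∎

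If $t_k=0$, then $z_{k+1}$ is a multiple of $e_k$, and the run stops no later than at $x_{k+2}$. So in a nonterminating run all $t_k$ are positive.

We write $X\asymp Y$ if $X=O(Y)$ and $Y=O(X)$, and $X\sim Y$ if $X/Y\to1$. In this section the constants depend only on $n$ and the extreme eigenvalues of $R_0$. Set $\Gamma_k=\gamma_0\cdots\gamma_{k-1}$ and $A_k=R_k/\Gamma_k$.

The first two parts of the next proposition are variants of results in [9], [10]. We include their short proofs.

**Proposition 2.** *For every run of Algorithm* 1:

1. *$R_k$, $R_k^{-1}$, $\Gamma_k$ and $1/\Gamma_k$ are $O(1)$.*
2. *$\sum_kt_k^2=O(1)$.*
3. *If the run does not terminate, the ordered eigenvalues of $A_k$ converge.*

*Proof.* We have $C_k-w_kw_k'/a_k\le S_k\le C_k$, and the matrix on the left is the inverse of the compression of $R_k^{-1}$ to $e_k^\perp$. Also $1/b_k\le1/\gamma_k\le a_k$. Hence the spectrum of $R_{k+1}/\gamma_k$ lies between the extreme eigenvalues of $R_k$. By induction, the spectrum of $A_k$ lies between those of $R_0$. Since $1/\Gamma_k$ is an eigenvalue of $A_k$ for $k\ge1$, part 1 follows.

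The same matrix inequalities give

$$\operatorname{Tr}(R_{k+1}/\gamma_k)\le\operatorname{Tr}R_k-(a_k-1/\gamma_k),\qquad \operatorname{Tr}(\gamma_kR_{k+1}^{-1})\le\operatorname{Tr}R_k^{-1}-(b_k-\gamma_k).$$

So the positive quantity $\operatorname{Tr}A_k+\operatorname{Tr}A_k^{-1}$ decreases by at least a constant times $b_k-1/a_k$. By (10), $b_k-1/a_k\asymp t_k^2$. This proves part 2.

The matrix $E_k$ is $O(t_k)$ and its diagonal blocks are $O(t_k^2)$, while $A_{k+1}$ is block diagonal. Thus, for $1\le m\le n$,

$$\operatorname{Tr}A_{k+1}^m-\operatorname{Tr}A_k^m=m\operatorname{Tr}(A_{k+1}^{m-1}E_k)/\Gamma_k+O(t_k^2)=O(t_k^2).$$

These traces therefore converge, and so do the characteristic polynomials. ∎

We shall often use the following consequences:

$$\begin{gathered}
b_k-1/a_k\asymp t_k^2,\qquad \gamma_k=b_k+O(t_k^2),\qquad \tau_k=b_k^2+O(t_k^2),\qquad \tau_k\asymp1,\\
\rho_k\asymp|d_k|+t_k,\qquad \xi_k-b_ke_k=O(t_k),\qquad \xi_k-b_ke_k\perp e_k .
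\end{gathered} \tag{15}$$

Since $\|z_k\|\asymp\|H^{1/2}(x_k-x^0)\|$, property (3) is equivalent to $\rho_k\to0$. By (11) and (12), $\rho_{k+1}\xi_{k+2}=-s_k(R_{k+1}^{-1}-I)y_k$. Hence

$$\rho_k\rho_{k+1}=O(t_k), \tag{16}$$

which recovers Oren's result (2).

## 4. One-Step Convergence in the Quadratic Case

Because $t_k\to0$, late steps are almost eigenvectors of $A_k$. We shall see that (3) fails only if the steps move infinitely often from one cluster of eigenvalues to another. The first proposition measures the component that such a move leaves behind.

**Proposition 3.** *Consider a sequence of segments of runs, each consisting of four consecutive iterations labelled $1,2,3,4$, with all $R_j$ and $R_j^{-1}$ uniformly bounded and $t_1,t_2,t_3>0$. Suppose that along the sequence $t_1,\dots,t_4\to0$, $d_3\to0$ and $|a_4-1|\asymp1$.*

*Let $P$ be a spectral projector of $R_4$ such that $(R_4-I)P\to0$ and the remaining eigenvalues of $R_4$ stay away from $1$. Put $\zeta=P\xi_4$. Then $Pe_4=\zeta+o(\|\zeta\|)$, $\rho_3\sim t_3$, and*

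$$e_3'\zeta=c_3,\qquad e_2'\zeta=-\frac{c_2t_3}{a_4(a_4-1)}(1+o(1)). \tag{17}$$

*If in addition $c_2=O(t_2)$, then*

$$e_1'\zeta=-\frac{c_1t_2}{t_3}(1+o(1)). \tag{18}$$

*Proof.* The first claim follows from $Pe_4=R_4\zeta$. From $Pw_4=(R_4-a_4I)Pe_4$ we get $Pe_4\to0$. Since $R_4e_3=e_3$, we have $Pe_3=e_3$ and $e_3'\zeta=e_3'e_4=c_3$. In particular $c_3\to0$. By (15), $a_3,\gamma_3,\tau_3\to1$. Hence $\rho_3\sim t_3$ and $y_3=-e_4+o(1)$.

Let $Q=I-P$. Then $Qv_3=t_3(Qe_4+o(1))$. On the range of $Q$, the matrix $R_4/\gamma_3-I$ has a bounded inverse, so (14) gives

$$Qe_2=c_2t_3\big(e_4/(a_4-1)+o(1)\big).$$

By (13), $e_2'\zeta=-(Qe_2)'\xi_4$. As $\xi_4=e_4/a_4+o(1)$, this proves (17).

Now let $c_2=O(t_2)$. Then $\rho_2\asymp t_2$, and $d_2$, $a_2-1$ and $\gamma_2-1$ are $O(t_2^2)$. Hence $v_2=t_2(e_3+o(1))$. By (11) and (13),

$$e_1'e_3=c_1\,[d_2-\tau_2(1-a_2)]/\rho_2=O(|c_1|t_2).$$

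By (14), $R_3e_1=\gamma_2(e_1+c_1v_2)$, that is, $R_3^{-1}e_1=e_1/\gamma_2-c_1R_3^{-1}v_2$. Therefore

$$\rho_3\,e_1'\xi_4=e_3'(R_3^{-1}-I)e_1=(1/\gamma_2-1)e_1'e_3-c_1\xi_3'v_2=-c_1t_2(1+o(1)).$$

The formula for $R_3e_1$ also gives $e_1'w_3=O(|c_1|t_2)$, so $E_3e_1=O(|c_1|t_2)$. It follows that

$$\big(R_4/(\gamma_2\gamma_3)-I\big)e_1=c_1v_2+E_3e_1/\gamma_2=O(|c_1|t_2),$$

whence $Qe_1=O(|c_1|t_2)$. Since $e_1'\zeta=e_1'\xi_4-(Qe_1)'\xi_4$ and $t_3\to0$, we obtain (18). ∎

Fix a nonterminating run. In Propositions 4 and 5, estimates are for large indices, and constants may depend on the run.

Among the limits of the eigenvalues of $A_k$, let $\ell_k$ be the one nearest to $1/\Gamma_{k+1}$. Then

$$1/\Gamma_{k+1}=\ell_k+o(1),\qquad A_ke_k=\ell_ke_k+o(1),\qquad a_k=\ell_k/\ell_{k-1}+o(1).$$

Call $k$ a *switch* if $\ell_k\ne\ell_{k-1}$. At switches, $|a_k-1|\asymp|d_k|\asymp\rho_k\asymp1$. Along the other indices, $d_k$ and $\rho_k$ tend to zero. So (3) holds if and only if there are finitely many switches. By (16), two late switches are never adjacent.

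Let $Q_k$ be the spectral projector of $A_k$ for the eigenvalues whose limits differ from $\ell_k$, and put $\epsilon_k=\|Q_ke_k\|$. Since $Q_kw_k=(R_k-a_kI)Q_ke_k$,

$$\epsilon_k\asymp\|Q_kw_k\|\le t_k=O(\rho_k). \tag{19}$$

In particular $\epsilon_k\to0$. Finally, let $r_k=\rho_k\|\xi_{k+1}\|/\Gamma_k$, so that $r_k\asymp\rho_k$.

**Proposition 4.** *If $k+1$ is not a switch, then*

$$\epsilon_k=O(\rho_k\epsilon_{k+1}). \tag{20}$$

*If $k$ and $k+2$ are switches, then*

$$r_{k+3}\ge\big(1-O(t_k^2+t_{k+1}^2+t_{k+2}^2)\big)\,r_{k+1}. \tag{21}$$

*Proof.* For (20), let $X=Q_k(I-Q_{k+1})$ and $\ell=\ell_k=\ell_{k+1}$. Then

$$X(A_{k+1}-\ell I)-(A_k-\ell I)X=Q_kE_k(I-Q_{k+1})/\Gamma_k .$$

The first term on the left is $o(\|X\|)$. The second has norm at least a constant times $\|X\|$. The right side is $O(\epsilon_k)$ by (9) and (19). Hence $X=O(\epsilon_k)$, and

$$\epsilon_k\asymp\|Q_kw_k\|\le\|Q_{k+1}w_k\|+O(\epsilon_kt_k).$$

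By (8), $Q_{k+1}e_k=0$, so (11) gives $\tau_k\|Q_{k+1}w_k\|=\rho_k\epsilon_{k+1}$. As $t_k\to0$, (20) follows.

For (21), relabel $k$ as $0$ and put $\eta^2=t_0^2+t_1^2+t_2^2$. Since $0$ is a switch, $s_0=O(\eta)$, and (12) gives $d_1=O(\eta^2)$. So $|c_0|$, $a_1$, $\gamma_1$ and $\tau_1$ are all $1+O(\eta^2)$.

Since $2$ is a switch, (13) gives $c_1=O(\eta)$. Thus $\rho_1=t_1(1+O(\eta^2))$, and both $d_1=\rho_1c_1$ and $\gamma_1-1$ are $O(\eta t_1)$. From (12), (14) and (15) we now get

$$v_1=t_1(e_2+O(\eta)),\qquad e_2'v_1=t_1(1+O(\eta^2)),\qquad \xi_2'v_1=t_1(b_2+O(\eta^2)).$$

Take the inner products of $R_2e_0=\gamma_1(e_0+c_0v_1)$ with $\xi_2$ and with $e_2$. Using $e_0'\xi_2=0$ and $a_2b_2=1+O(\eta^2)$, we find

$$e_0'e_2=c_0t_1(b_2+O(\eta^2)),\qquad e_0'w_2=c_0t_1(b_2+O(\eta^2)).$$

By (11), $\rho_2\rho_3\xi_4=\xi_2-b_2e_2+\tau_2w_2$. Hence

$$\rho_2\rho_3\,e_0'\xi_4=c_0t_1\big(b_2^2d_2+O(\eta^2)\big).$$

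Here $|d_2|\asymp1$ and $\rho_2=|d_2|(1+O(\eta^2))$, so $\rho_3\|\xi_4\|\ge t_1b_2^2(1-O(\eta^2))$. On the other hand,

$$\rho_1\|\xi_2\|=t_1b_2(1+O(\eta^2)),\qquad \Gamma_3/\Gamma_1=\gamma_1\gamma_2=b_2(1+O(\eta^2)).$$

These three estimates give (21). ∎

We can now describe what any failure of (3) must look like.

**Proposition 5.** *Suppose that a nonterminating run of Algorithm* 1 *does not satisfy* (3). *Then there are a constant $M$ and an infinite set of indices $k$ on which*

$$|d_k|\le Mt_k^2t_{k+2}^2,\qquad |d_{k+1}|\le Mt_kt_{k+1}^2,\qquad |d_{k+2}|\le Mt_kt_{k+1}t_{k+2}^2, \tag{22}$$

*and along which the Gram matrix of $e_k,e_{k+1},e_{k+2},e_{k+3}$ tends to the identity.*

*Proof.* There are infinitely many switches $j$. Proposition 3 applies to the segments $j-3,\dots,j$, with $P$ the projector of $A_j$ for the eigenvalues near $\ell_{j-1}$. The range of $P$ lies in that of $Q_j$, so $\zeta=O(\epsilon_j)$.

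Call the interval between two successive late switches *short* if its length is two, and *long* otherwise.

Suppose that $i,i+2,\dots,j$ are all switches, with $i$ large and $j>i$. By (21) and $\sum t_k^2<\infty$, we have $r_{j-1}\ge r_{i+1}/2$, however large $j-i$ may be. Since $r_{i+1}>0$ and $r_{j-1}\to0$, such a chain must end. So there are infinitely many long intervals.

For the same chain, (19) and (20) give $\epsilon_i=O(\rho_{i+1})$. Also $|c_{j-2}|\to1$, so (17) gives $\rho_{j-1}=O(\epsilon_j)$. Thus there is one constant $K\ge1$ such that $\epsilon_i\le K\epsilon_j$ across every late chain of short intervals.

Suppose that $\epsilon_j>2K\epsilon_i$ held for all late long intervals $[i,j]$. Then the values of $\epsilon$ at their right ends would be positive and would at least double from each one to the next. This contradicts $\epsilon_k\to0$. Hence $\epsilon_j\le2K\epsilon_i$ for infinitely many long intervals, and we restrict attention to these.

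Apply (20) for $k=i,\dots,j-2$, and (19) for $k=j-1$. The factor $O(\rho_i)$ is bounded, and the factors $O(\rho_k)$ with $i<k<j$ are less than one when $i$ is large. Keep only the last three factors and relabel $j$ as $4$. This gives

$$\zeta=O(\rho_1\rho_2\rho_3),\qquad \rho_2\to0,\qquad \rho_3\sim t_3 .$$

By (17), $c_2=O(\rho_1\rho_2)\to0$. Hence $\rho_2\asymp t_2$ and $c_2=O(t_2)$. Now (18) gives $c_1=O(\rho_1t_3^2)\to0$, so $\rho_1\asymp t_1$. Altogether,

$$c_1=O(t_1t_3^2),\qquad c_2=O(t_1t_2),\qquad c_3=O(t_1t_2t_3).$$

Since $d_k=\rho_kc_k$, this proves (22).

The inner products of adjacent vectors are $c_1,c_2,c_3$, which tend to zero. By (13) and (15), so do $e_1'e_3$ and $e_2'e_4$. Finally, $A_4e_1=\ell_3e_1+o(1)$ and $A_4e_4=\ell_4e_4+o(1)$ with $\ell_3\ne\ell_4$, so $e_1'e_4\to0$. ∎

By (15), for large $k$ the inequalities (22) force iterations $k$ and $k+1$ to be critical.

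**Corollary 1.** *For any $n$ and any parameters, a nonterminating run with only finitely many pairs of consecutive critical iterations satisfies* (3).

**Theorem 1.** *Let $f$ be a positive definite quadratic function. Suppose that $n\le3$ or, more generally, that $D_0H$ has at most three distinct eigenvalues. Then, for every $x_0$ and all $\varphi_k,\theta_k\in[0,1]$, Algorithm* 1 *terminates at $x^0$ or converges to it Q-superlinearly.*

*Proof.* The matrix $R_0$ is similar to $D_0H$, so the span $V$ of $e_0,R_0e_0,R_0^2e_0,\dots$ has dimension at most three. By (8), (9), (11) and induction, $V$ contains every $e_k$ and is invariant under every $R_k$. The Gram matrix in Proposition 5 is therefore singular and cannot tend to the identity. ∎

**Theorem 2.** *Let $f$ be a positive definite quadratic function of any number of variables. For every $x_0$ and every positive definite $D_0$, with probability one, Algorithm* 2 *terminates at $x^0$ or converges to it Q-superlinearly.*

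*In particular, for each $x_0$, $D_0$ and $\{\theta_k\}$, Algorithm* 1 *has this property for almost every $\{\varphi_k\}$ with respect to product Lebesgue measure.*

*Proof.* Let $\mathcal F_k$ be the $\sigma$-field of all choices preceding that of $\varphi_k$. Put $t_k=0$ after termination. Fix an integer $M$. All constants below are nonrandom and depend only on $n$, $R_0$, $\sigma$, $L$ and $M$.

On a critical iteration, $t_k>0$ and $d_k=O(t_k^2)$, so $s_k\asymp1$ for every value of $\varphi_k$. By (12), $|d_{k+1}|\asymp|\chi_k-\gamma_k|$. Now $\chi_k$ is $\mathcal F_k$-measurable, and $\gamma_k$ has conditional density $O(t_k^{-2})$. Hence, for every $\mathcal F_k$-measurable $Y\ge0$,

$$\Pr(|d_{k+1}|\le Y\mid\mathcal F_k)=O(Y/t_k^2)\quad\text{when $k$ is critical}. \tag{23}$$

Let $\bar t>0$ be a small constant, fixed below. Let $\mathcal B_k$ be the event that $k$ and $k+1$ are critical and

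$$t_{k+1}\le\bar t,\qquad |d_{k+1}|\le Mt_kt_{k+1}^2,\qquad |d_{k+2}|\le Mt_kt_{k+1}t_{k+2}. \tag{24}$$

By Proposition 5, a nonterminating run that violates (3) lies in infinitely many $\mathcal B_k$ for some integer $M$. By the Borel–Cantelli lemma, it suffices to show that $\sum\Pr(\mathcal B_k)<\infty$. To apply (23), we replace $t_{k+1}$ and $t_{k+2}$ in (24) by quantities known before $\varphi_k$ is drawn.

Let $k$ be critical, and perform the Lanczos process for $R_k$ from $h_1=e_k$, $h_2=y_k$. That is, let $uh_3$ be the component of $R_kh_2$ orthogonal to $h_1,h_2$, and let $\bar uh_4$ be the component of $R_kh_3$ orthogonal to $h_1,h_2,h_3$. Here $u,\bar u\ge0$ and the $h_i$ are unit vectors; after a breakdown, the remaining quantities are set to zero. All of them are $\mathcal F_k$-measurable.

Put $m=h_2'R_{k+1}h_2$. By (8) and (12),

$$(R_{k+1}-I)e_{k+1}=-s_k\big((m-1)h_2+\gamma_kuh_3\big),\qquad a_{k+1}-1=s_k^2(m-1).$$

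Hence

$$w_{k+1}=-s_k\gamma_kuh_3+O(|a_{k+1}-1|), \tag{25}$$

where the remainder lies in the span of $h_1,h_2$. In particular, $u=O(t_{k+1})$.

If $u>0$, then by (11) the vector $e_{k+2}$ lies in the span of $h_1,h_2,h_3$, and $h_3'e_{k+2}\asymp u/\rho_{k+1}$. The ranges of $E_k$ and $E_{k+1}$ lie in the same span. Therefore $h_4'w_{k+2}=\gamma_k\gamma_{k+1}\bar u\,h_3'e_{k+2}$, and

$$u\bar u=O(\rho_{k+1}t_{k+2}). \tag{26}$$

Now suppose that $\mathcal B_k$ occurs. Since $k+1$ is critical, $a_{k+1}-1=O(t_{k+1}^2)$ and $c_{k+1}=O(t_{k+1})$. If $\bar t$ is small enough, (25) and (12) give $t_{k+1}\asymp u$ and $e_{k+2}=h_3+O(u)$. Also $R_{k+2}=\gamma_k\gamma_{k+1}R_k+O(t_k+u)$. Thus

$$t_{k+2}=\min_\lambda\|(R_{k+2}-\lambda I)e_{k+2}\|=O(U),\qquad U:=t_k+u+\bar u .$$

Moreover, $|\chi_k-b_k|=O(|d_{k+1}|+t_k^2)=O(t_k)$.

For a suitable constant $K$, the event $\mathcal B_k$ therefore implies all of the following:

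(i) the $\mathcal F_k$-measurable event $\mathcal G_k$ that $k$ is critical, $u>0$ and $|\chi_k-b_k|\le Kt_k$;

(ii) $|d_{k+1}|\le Kt_ku^2$;

(iii) $k+1$ is critical and $|d_{k+2}|\le Kt_kuU$.

Apply (23) at $k+1$, using $u=O(t_{k+1})$, and then at $k$. On $\mathcal G_k$ we obtain

$$\Pr(\mathcal B_k\mid\mathcal F_k)=O\left(\frac{t_ku^2}{t_k^2}\cdot\frac{t_kuU}{u^2}\right)=O(uU).$$

On $\mathcal G_k$ we have $d_{k+1}=O(t_k)$ for every value of $\varphi_k$, so $\rho_{k+1}=O(t_k+t_{k+1})$. By (26), $uU=O(t_k^2+t_{k+1}^2+t_{k+2}^2)$ everywhere on $\mathcal G_k$. Taking expectations and using Proposition 2,

$$\sum_k\Pr(\mathcal B_k)=O\Big(\mathbb E\sum_kt_k^2\Big)<\infty .$$

The last assertion of the theorem is the case of independent uniform $\varphi_k$. ∎

## 5. An Example in Four Variables

We now show that the pattern (22) can recur forever. Fix $\theta_k=\theta\in[0,1]$, put $T=\tfrac12(15-6\theta)^{1/2}$, and let

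$$J=\begin{pmatrix}1&\delta&0&0\\ \delta&1+(\tfrac32-\theta)\delta^2&\delta&0\\ 0&\delta&1+\beta\delta^2&T\delta^2\\ 0&0&T\delta^2&\mu\end{pmatrix}. \tag{27}$$

Denote its eigenvalues by $\lambda_1<\dots<\lambda_4$ and the coordinate vectors by $h_1,\dots,h_4$. Limits in this section are taken as $(\delta,\mu)\to(0^+,3)$.

Below we define an analytic function $\beta=\beta(\delta,\mu)$. A pair $(R,e)$ has *type* $(\delta,\mu)$ if it is orthogonally equivalent to $(J/\lambda_4,h_1)$ with this $\beta$. The recurrences of Section 3 are invariant under orthogonal equivalence.

**Proposition 6.** *The function $\beta$ can be chosen so that the following holds for all $(\delta,\mu)$ near $(0,3)$ with $\delta>0$. If $(R_0,e_0)$ has type $(\delta,\mu)$, there are $\varphi_0,\dots,\varphi_5\in[0,1]$ for which $(R_6,e_6)$ has type $(\hat\delta,\hat\mu)$, where*

$$0<\hat\delta=O(\delta^2),\qquad \hat\mu=\mu+O(\delta).$$

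*Moreover, $f(x_5)-f(x^0)\ge3\,[f(x_4)-f(x^0)]>0$.*

*Proof.* We first construct a terminating reference run with $d_1=d_2=d_3=0$. We then perturb it so that it returns to the family (27).

*The reference run.* Start from $(J/\lambda_4,h_1)$, with $\beta$ near $-3/2$. We shall take $\gamma_k=\chi_k$ for $k=0,1,2$, which makes $d_{k+1}=0$ by (12). We must check that these values lie in $[1/a_k,b_k]$.

Successive Schur complements give

$$1/a_0=\lambda_4,\qquad b_0=\lambda_4(1+\delta^2+O(\delta^4)),\qquad \chi_0=\lambda_4(1+\tfrac12\delta^2+O(\delta^4)).$$

So $\varphi_0\to1/2$. Also $c_0\to1$ and $s_0\sim3\delta/2$.

Put $h_0=s_0h_1+c_0h_2$, so that $h_0,h_3,h_4$ is an orthonormal basis of $e_1^\perp$. From $(R_1-I)e_1=-s_0(R_1-I)h_2$ we obtain

$$t_1\sim s_0\delta\asymp\delta^2,\qquad e_2=-y_1=h_3+\delta h_0+O(\delta^2),\qquad h_4'e_2=0 .$$

In this basis, with some $\mu_1=\mu+O(\delta^2)$,

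$$N:=S_1-I=\begin{pmatrix}\delta^2&\delta&0\\ \delta&(\beta+\tfrac12)\delta^2&T\delta^2\\ 0&T\delta^2&\mu_1-1\end{pmatrix}+O(\delta^3).$$

Thus

$$Ne_2=\delta h_0+(\beta+\tfrac32)\delta^2h_3+T\delta^2h_4+O(\delta^3),\qquad e_2'Ne_2=(\beta+\tfrac52)\delta^2+O(\delta^3).$$

Since $S_1^{-1}=I-N+NS_1^{-1}N$, we get $\chi_1=1-(\beta+\tfrac32)\delta^2+O(\delta^3)$. On the other hand, $\gamma_1(\tfrac12)=1+O(\delta^4)$.

The quantities $R_1$, $e_1$ and $w_1/\delta^2$ extend analytically in $(\delta,\mu,\beta)$ across $\delta=0$, and the last is nonzero there. Hence

$$[\chi_1-\gamma_1(\tfrac12)]/\delta^2=-(\beta+\tfrac32)+O(\delta)$$

is analytic. By the implicit function theorem, it vanishes for an analytic function $\beta(\delta,\mu)=-\tfrac32+O(\delta)$. We fix this $\beta$. Then $\varphi_1=1/2$ and $\gamma_1=1+O(\delta^4)$.

It follows that

$$a_2=1+\delta^2+O(\delta^3),\qquad t_2=\delta+O(\delta^3),\qquad y_2=h_0-\delta h_3+T\delta h_4+O(\delta^2).$$

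Complete $e_1,e_2,y_2$ to an orthonormal basis by $\bar h=h_4+O(\delta)$. In the basis $e_1,y_2,\bar h$,

$$S_2=1\oplus\begin{pmatrix}1+(2T^2-2+\theta+o(1))\delta^2&(2T+o(1))\delta\\ (2T+o(1))\delta&3+o(1)\end{pmatrix}.$$

Therefore

$$1/\chi_2=1+(\tfrac23T^2-2+\theta+o(1))\delta^2=1+(\tfrac12+o(1))\delta^2,$$

and $\varphi_2\to1/2$.

Next, $e_3=-y_2$, $t_3\sim2T\delta$, $b_3=1$ and $b_3-1/a_3\sim(5-2\theta)\delta^2$. So we may take $\gamma_3=1-m_4\delta^2$ for any $m_4\in[\tfrac14,1]$, with $\varphi_3$ bounded away from $0$ and $1$. The vectors $e_1,e_2,e_3$ and $e_4=\bar h$ are then orthonormal eigenvectors of $R_4$, with eigenvalues

$$\gamma_2\gamma_3,\qquad\gamma_3,\qquad1,\qquad3+o(1). \tag{28}$$

The gaps between the first three are $\asymp\delta^2$.

*The perturbed run.* Let $m=(m_1,\dots,m_4)$ range over the box $[1/B,B]^3\times[\tfrac14,1]$, where the constant $B$ is chosen below. All estimates are uniform on this box. Start from the same pair, compute each $\chi_k$ along the new run, and take

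$$\gamma_0=\frac{\chi_0}{1+m_1\delta^8},\quad \gamma_1=\frac{\chi_1}{1+m_2\delta^8},\quad \gamma_2=\frac{\chi_2}{1+m_3\delta^9},\quad \gamma_3=1-m_4\delta^2,\quad \varphi_4=\varphi_5=\tfrac12 .$$

The pair $(R_1,e_1)$ differs from its reference value by $O(\delta^8)$. For $k=1,2,3$, iteration $k$ magnifies a difference by $O(1/t_k)$, because the only small denominators are those normalizing $y_k$ and $e_{k+1}$. The differences in $(\gamma_1,R_2,e_2)$, $(\gamma_2,R_3,e_3)$ and $(R_4,e_4)$ are thus $O(\delta^6)$, $O(\delta^5)$ and $O(\delta^4)$, respectively. The admissible intervals for $\gamma_0,\dots,\gamma_3$ have lengths of order $\delta^2,\delta^4,\delta^2,\delta^2$. Hence all $\varphi_k$ remain in $[0,1]$.

The eigenvalues (28) change by $O(\delta^4)$, and the corresponding eigenvectors are $e_i+o(1)$. By (12),

$$c_1\sim\tfrac32m_1\delta^8,\qquad c_2\sim m_2\delta^7,\qquad c_3\sim m_3\delta^8/(2T).$$

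Let $P$ be the projector for the three smallest eigenvalues of $R_4$, and let $\pi=Pe_4$. Proposition 3 gives $\|\pi\|\asymp\delta^8$ and

$$|e_i'\pi|=(\kappa_im_i+o(1))\delta^8\quad(i=1,2,3),\qquad (\kappa_1,\kappa_2,\kappa_3)=\Big(\frac3{4T},\frac T3,\frac1{2T}\Big). \tag{29}$$

At iteration 4 we have $w_4=-2\pi+o(\delta^8)$, $\gamma_4\to1/3$, $\tau_4\to1/9$ and $\rho_4\to2/3$. Hence $s_4\sim\|\pi\|/3$ and $R_5y_4=y_4/3+o(1)$.

At iteration 5 we then have $w_5=s_4(\tfrac23y_4+o(1))$, $d_5\sim2s_4^2$ and $\tau_5\to1$. Consequently

$$c_5\sim\|\pi\|,\qquad e_6=\pi/\|\pi\|+o(1),\qquad R_6=\gamma_4\gamma_5R_4+O(\delta^8).$$

Let $\nu_1<\dots<\nu_4$ be the eigenvalues of $R_6$. Let $\omega_i$ be the absolute values of the components of $e_6$ along the corresponding unit eigenvectors. By (8), $\nu_4=1$ with eigenvector $e_5$, so $\omega_4=c_5$. From (28) and (29),

$$\begin{gathered}
\omega_i\omega_4=(\kappa_im_i+o(1))\delta^8\quad(i=1,2,3),\\
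\nu_2/\nu_1=1+(\tfrac12+o(1))\delta^2,\qquad \nu_3/\nu_1=1+(\tfrac12+m_4+o(1))\delta^2 .
\end{gathered} \tag{30}$$

Also $\nu_4/\nu_1=\mu+O(\delta)$, since $A_6=R_0+O(\delta)$. All these quantities are continuous in $m$.

*Matching.* The polynomial $\delta^{-3}\det(J-(1+\delta s)I)$ in $s$ is analytic in $(\delta,\mu)$ and equals $(\mu-1)(2s-s^3)$ at $\delta=0$. So the $\lambda_i$ extend analytically, and

$$\lambda_2/\lambda_1=1+\sqrt2\,\delta+O(\delta^2),\quad \lambda_3/\lambda_1=1+2\sqrt2\,\delta+O(\delta^2),\quad \lambda_4/\lambda_1=\mu+O(\delta).$$

The eigenvector equations show that the first components of the unit eigenvectors of $J$ are, in absolute value, asymptotic to $1/2$, $1/\sqrt2$, $1/2$ and $T\delta^4/8$.

By the inverse function theorem, there is a pair $(\hat\delta,\hat\mu)$, continuous in $m$, whose matrix $\hat J$ satisfies $\hat\lambda_3/\hat\lambda_1=\nu_3/\nu_1$ and $\hat\lambda_4/\hat\lambda_1=\nu_4/\nu_1$. It obeys

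$$\hat\delta\sim(\tfrac12+m_4)\delta^2/(2\sqrt2),\qquad \hat\mu=\mu+O(\delta).$$

Let $\hat\omega_i$ be the absolute first components of the unit eigenvectors of $\hat J$. By (30), with positive constants $\hat\kappa_i$ depending only on $\theta$,

$$F_i(m):=\delta^{-8}(\omega_i\omega_4-\hat\omega_i\hat\omega_4)=\kappa_im_i-\hat\kappa_i(\tfrac12+m_4)^4+o(1)\quad(i=1,2,3),$$

$$F_4(m):=\delta^{-2}(\hat\lambda_2/\hat\lambda_1-\nu_2/\nu_1)=\tfrac12(m_4-\tfrac12)+o(1).$$

Choose $B$ large in terms of the $\kappa_i$ and $\hat\kappa_i$, and then take $(\delta,\mu)$ close to $(0,3)$. Each continuous function $F_i$ is now negative on the face of the box where $m_i$ is smallest and positive on the opposite face. The Poincaré–Miranda theorem [7] states that such functions have a common zero in the box.

At this zero, $R_6$ and $\hat J/\hat\lambda_4$ have the same eigenvalues. Squaring and adding the equations $\omega_i\omega_4=\hat\omega_i\hat\omega_4$ gives

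$$\omega_4^2(1-\omega_4^2)=\hat\omega_4^2(1-\hat\omega_4^2).$$

Both $\omega_4$ and $\hat\omega_4$ are small and positive, so $\omega_i=\hat\omega_i$ for all $i$. Hence $(R_6,e_6)$ has type $(\hat\delta,\hat\mu)$.

Finally, since $t_4\to0$ and $a_4\to3$,

$$\frac{f(x_5)-f(x^0)}{f(x_4)-f(x^0)}=\frac{\|(I-R_4)\xi_4\|^2}{\|\xi_4\|^2}\to4 .$$

This proves the last assertion. ∎

**Theorem 3.** *Let $f$ be a positive definite quadratic function of $n\ge4$ variables, and let $\theta\in[0,1]$. There are $x_0$, a positive definite $D_0$ and a sequence $\varphi_k\in[0,1]$ for which Algorithm* 1 *with $\theta_k=\theta$ does not terminate and*

$$f(x_{6j+5})-f(x^0)\ge3\,[f(x_{6j+4})-f(x^0)]\qquad(j=0,1,2,\dots).$$

*In particular, the convergence is not Q-superlinear.*

*Proof.* Let $n=4$. Start from a pair of type $(\delta_0,3)$ and apply Proposition 6 repeatedly. In a small neighborhood of $(0,3)$, the successive types satisfy $\delta_{j+1}\le\delta_j/2$ and $\mu_{j+1}-\mu_j=O(\delta_j)$. If $\delta_0$ is small enough, they never leave that neighborhood, so the construction continues indefinitely.

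For $n>4$, replace $R_0$ by $R_0\oplus I$ and extend $e_0$ by zeros. By (8) and (11), this changes neither the steps nor the $\gamma_k$. In either case, the required data are

$$D_0=H^{-1/2}R_0H^{-1/2},\qquad x_0=x^0-H^{-1/2}R_0^{-1}e_0 .\qquad ∎$$

## 6. Conclusion

On positive definite quadratic functions, nonterminating runs of the unit-step SSVM algorithms are always Q-superlinearly convergent when $n\le3$. In every dimension, they are so for almost every sequence of scaling parameters. No line search is used, and the scaling factor stays in Oren's original interval. For $n\ge4$, Theorem 3 shows that two steps cannot be replaced by one in a statement covering all parameter sequences.

The example uses a varying $\varphi_k$. We have not determined whether (3) can fail for $n\ge4$ when both parameters are constant, although Proposition 5 shows what such a run would have to satisfy. We also make no claim for nonquadratic functions.
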